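# Survival under Voting in a Stochastic Environment: What Size of Group Ruins All the Egoists

Claude

*Autonomous unpublished manuscript*

**Abstract.** A society of $n$ egoists and a group of $g$ members votes by simple majority on an infinite sequence of proposals with independent normal capital increments. Everybody starts with the same fixed capital, nobody changes category, and a participant whose capital becomes negative leaves. We estimate, up to constant factors, how many participants are never ruined. In a neutral environment the following holds with probability tending to one as $n\to\infty$. The group dies out if $g\ll n^{1/3}$ and retains order $\min(g^{3/2}n^{-1/2},g^{2/3})$ members if $g\gg n^{1/3}$. If $g$ is below a small multiple of $n^{5/9}$, order $n^{2/3}$ egoists survive; if it is above a large multiple, all egoists are ruined. In an unfavorable environment, a group voting by its total gain retains order $\sqrt g$ members and outlives any number of egoists, with probability tending to one as $g\to\infty$. If it votes by internal majority, only a bounded number of participants survive.

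## 1. INTRODUCTION

Malishevskii's paradox [1] shows that whoever controls the agenda can impoverish a whole society by majority decisions. Borzenko, Lezina, Loginov, Tsodikova, and Chebotarev [2] replaced the author of the agenda by a stochastic environment and compared egoists, who vote for their own gain, with a group, which votes as a bloc. They found that the group usually has the larger mean income. They also defined, but left out of their analysis, a variant in which ruined participants leave the society.

In that variant a loss of capital becomes a loss of votes. A shrinking group has less influence, so its members earn less and are ruined more easily. But the egoists are shrinking too, which works in the group's favor. Who remains in the end? In particular, how large must a group be for its presence to ruin *every* egoist?

The known results suggest the size $\sqrt n$. Gelman [3] showed that the privately optimal bloc among $n$ random voters has about $1.4\sqrt n$ members. For the model of [2], expected one-step gains were calculated by Chebotarev [4]. Chebotarev and Ivanova [5] proved that in a neutral symmetric environment a member's gain is maximal at the same size. In these calculations nobody is ruined. Survival in homogeneous societies was examined in [6, 7]; the survival rates in [6] come from simulations with 201 participants and 500 steps. We know of no earlier theorem on the number of ultimate survivors in this model.

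We consider simple majority, a fixed common initial capital, and no passages between the categories. In a neutral environment the answer turns out to be of order $n^{5/9}$. A much smaller size, $n^{1/3}$, is the threshold for the survival of the group itself (Theorem 1). In an unfavorable environment the number of egoists ceases to matter, and the outcome is decided by the group's voting principle (Theorem 2).

The closest probabilistic problem is Aldous's "Up the River," in which a controller divides a unit drift among $K$ Brownian particles absorbed at zero. Tang and Tsai [8] proved that about $4\sqrt{K/\pi}$ particles can be saved. The idea of balancing diffusive losses against a drift that grows as the population shrinks comes from that problem. Here the drifts are produced by voting, the increments are dependent, and each of two populations determines the drift of the other.

## 2. MODEL OF SOCIAL DYNAMICS

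### 2.1. Voting

The model is that of [2] with decision threshold $1/2$. Initially there are $n$ egoists and $g$ group members, each with capital $a>0$. A proposal assigns to the participants independent increments $d_i$ with distribution $N(\mu,\sigma^2)$. The environment is *favorable*, *neutral*, or *unfavorable* according as $\mu>0$, $\mu=0$, or $\mu<0$.

Egoist $i$ supports a proposal if $d_i>0$. The group casts all its votes together, by one of two principles.

- **Principle A.** It supports a proposal if more than half of its members gain.
- **Principle B.** It supports a proposal if the sum of its members' increments is positive.

Suppose that $E$ egoists and $G$ group members are present. Let $S_E$ be the sum of the signs of the egoists' increments. Put $V=1$ if the group supports the proposal or is empty, and $V=-1$ otherwise. The proposal is accepted, and its increments are added to the capitals, on the event
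$$\mathcal A=\{S_E+GV>0\}.$$

### 2.2. Ruin

A participant whose capital becomes negative is *ruined* and takes no further part in proposals or votes. The others are *solvent*.

Rejected proposals change nothing, and $P(\mathcal A)>0$ while anybody is solvent. We therefore count only accepted proposals as steps. At each step the increments have the law of a proposal conditioned on $\mathcal A$.

Let $X_i(t)$ be the capitals after step $t$, and let $E_t$ and $G_t$ be the numbers of solvent egoists and group members. These numbers do not increase. Their limits $E_\infty$ and $G_\infty$ are the numbers of *survivors*.

By rescaling we take $\sigma=1$. The letters $c,C$ denote positive constants that depend only on $a$ and $\mu$ and may change from line to line; $x\asymp y$ means $cy\le x\le Cy$. "With high probability" (w.h.p.) means with probability tending to one. We write $M$ for expectation, and $M_{\mathcal A}$, $\operatorname{Var}_{\mathcal A}$ for the mean and variance conditional on acceptance.

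## 3. SOME EXAMPLES

In a neutral environment, Theorem 1 gives the following orders of magnitude under either principle.

| Initial size of the group | Surviving egoists | Surviving group members |
|---|---|---|
| $0$ | $n^{2/3}$ | none |
| $n^{1/4}$ | $n^{2/3}$ | none |
| $n^{1/2}$ | $n^{2/3}$ | $n^{1/4}$ |
| $n^{4/7}$ | none | $n^{5/14}$ |
| $n$ | none | $n^{2/3}$ |

Here is an informal explanation, which the proofs do not use. Of $m$ driftless random walks, about $m/\sqrt t$ stay positive for $t$ steps. A drift $b$ stops the losses at time $b^{-2}$ and leaves about $mb$ survivors.

Without a group, each of $E$ egoists has drift of order $E^{-1/2}$. The balance $E=nE^{-1/2}$ gives $E=n^{2/3}$.

The members of a small group have drift of order $\sqrt{G/E}$. At first both categories shrink at the same rate, so this drift stays near $\sqrt{g/n}$ and saves about $g^{3/2}n^{-1/2}$ members. These survivors deprive the egoists of influence if they outnumber the typical margin of the egoists' vote, which is eventually $\sqrt{n^{2/3}}$. The equation $g^{3/2}n^{-1/2}=n^{1/3}$ gives $g=n^{5/9}$.

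## 4. ON THE NUMBER OF SOLVENT PARTICIPANTS

In this section we fix one category, the egoists or the group. Let $N_t$ be the number of its solvent members. Let $b_t=M_{\mathcal A}d_i$ be their common *drift* at the next step; it is a function of $(E_t,G_t)$, taken to be zero if $N_t=0$. Put
$$R_t=\sum_{s<t}N_s,\qquad D_t=\sum_{s<t}b_s^+N_s .$$

Call the category *regular* if there is a constant $C_0$ such that, for all $E$ and $G$, the increments of its solvent members satisfy two conditions.

**(R1)** $M_{\mathcal A}e^{2|d_i|}\le C_0$ and $M_{\mathcal A}d_i^2\ge 1/C_0$.

**(R2)** If $\psi_i$ are Lipschitz functions with $|\psi_i'(u)|\le l_ie^{|u|}$ almost everywhere, then $\operatorname{Var}_{\mathcal A}\sum_i\psi_i(d_i)\le C_0\sum_i l_i^2$.

We shall use the Dubins–Savage inequality [9]. If $Z_t$ is a square-integrable martingale with $Z_0=0$, and $\langle Z\rangle_t$ is the sum of the conditional variances of its first $t$ increments, then
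$$P\{Z_t\ge x+z\langle Z\rangle_t\text{ for some }t\}\le\frac1{1+xz},\qquad x,z>0. \tag{1}$$

We also use the exponential functions of classical ruin theory,
$$f_\theta(x)=\frac{1-e^{-\theta x}}{\theta},\qquad 0<\theta\le1 .$$
They satisfy $f_\theta(x+d)-f_\theta(x)=e^{-\theta x}f_\theta(d)$. By Taylor's formula,
$$\tfrac12\theta d^2e^{-|d|}\le d-f_\theta(d)\le\tfrac12\theta d^2e^{|d|}.$$
Condition (R1) gives $M_{\mathcal A}d_i^2e^{|d_i|}\le C_0$. The Cauchy–Schwarz inequality then gives $M_{\mathcal A}d_i^2e^{-|d_i|}\ge C_0^{-3}$. Hence, with $\kappa=1/(2C_0^3)<1$,
$$b_t-C_0\theta\le M_{\mathcal A}f_\theta(d_i)\le b_t-\kappa\theta . \tag{2}$$

**Lemma 1.** *Let the category be regular, $m>0$, and $N_0\le m$.*

*(a) For every integer $T\ge1$, with probability at least $1-C\sqrt T/m$,*
$$R_t\le C\sqrt t\,(m+D_t),\qquad N_t\le \frac{C(m+D_t)}{\sqrt{t+1}}\qquad\text{for all }t\le T.$$

*(b) If $\tau=\inf\{t:D_{t+1}>m\}$, then $M(N_t\mathbf 1_{\{\tau\ge t\}})\le Cm/\sqrt{t+1}$ for all $t$.*

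**Proof.** The case $t=0$ is trivial. Fix an integer $L\ge1$ and put $\theta=L^{-1/2}$, $y_0=\ln(3C_0/\kappa)$, and
$$u_t(y)=f_\theta(y)+f_1(y)+(1-t/L)\,y,\qquad 0\le t\le L .$$
Let $t<L$ and $y\ge y_0$. By (2) and the inequality $e^{-\theta y}+\theta y\ge1$,
$$M_{\mathcal A}u_{t+1}(y+d_i)-u_t(y)\le 3b_t^+-\kappa\theta e^{-\theta y}-\kappa e^{-y}-\theta^2y\le 3b_t^+-\kappa\theta-\kappa e^{-y}.$$
The negative part of $u_{t+1}(x)$ is at most $3e^{-2x}$. Its mean at $x=y+d_i$ is therefore at most $3C_0e^{-2y}\le\kappa e^{-y}$. Consequently,
$$M_{\mathcal A}u_{t+1}^+(y+d_i)\le u_t(y)+3b_t^+-\kappa\theta . \tag{3}$$

Define
$$U_t=\sum_i u_t(X_i(t)+y_0),\qquad W_{t+1}=\sum_i u^+_{t+1}(X_i(t)+y_0+d_i),$$
where both sums run over the members solvent after step $t$. Then $0\le U_{t+1}\le W_{t+1}$ and $U_0\le3(a+y_0)m$.

Let $Z$ be the martingale whose increments are the $W_{t+1}$ minus their conditional means. The functions $u_t^+$ are 3-Lipschitz, so $\langle Z\rangle_t\le9C_0R_t$ by (R2). Summing (3) over members and steps gives
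$$\kappa\theta R_t\le3(a+y_0)m+3D_t+Z_t,\qquad t\le L. \tag{4}$$

(a) Apply (1) with $x=m$ and $z=\kappa\theta/(18C_0)$. Outside an event of probability at most $C\sqrt L/m$, we have $Z_t\le m+\kappa\theta R_t/2$ for all $t\le L$. By (4), this implies $R_t\le C\sqrt L\,(m+D_t)$.

Do this for all powers of two $L<2T$. The exceptional probabilities sum to at most $C\sqrt T/m$. For a given $t$ use the power $L\in[t,2t)$, and note that $tN_t\le R_t$.

(b) Since $D_{t+1}$ is known after step $t$, the time $\tau$ is a stopping time, and $D_{t\wedge\tau}\le m$. Take $L=t$ and average (4) at time $t\wedge\tau$. This gives $MR_{t\wedge\tau}\le Cm\sqrt t$. It remains to use $tN_t\mathbf 1_{\{\tau\ge t\}}\le R_{t\wedge\tau}$. ∎

For the lower bound, put $\gamma=f_1(a)/4$ and $K=2C_0$.

**Lemma 2.** *Let the category be regular, $N_0=m\ge1$, and $0<\theta\le1$. Consider the conditions*

*(i) $K\theta R_T\le\gamma m$;*

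*(ii) $b_s\ge0$ for every $s<T$ such that $N_s\ge\gamma\theta m$;*

*(iii) $b_s\ge K\theta$ for every $s\ge T$ such that $N_s\ge\gamma\theta m$.*

*Outside an event of probability at most $C/(\theta m)$, for every $T$, conditions (i) and (ii) imply $N_T\ge\gamma\theta m$, and conditions (i)–(iii) imply $N_\infty\ge\gamma\theta m$.*

**Proof.** Let $Y_t=\sum_i f_\theta(X_i(t))$ and $Q_t=\sum_i e^{-\theta X_i(t)}$, summed over the members solvent after step $t$. Then $Y_t\le N_t/\theta$, $Q_t\le N_t$, and $Y_0\ge4\gamma m$.

Over the same members, $Y_{t+1}=\sum_i f_\theta^+(X_i(t)+d_i)$. By (2), the conditional mean of $Y_{t+1}-Y_t$ is at least $(b_t-C_0\theta)Q_t$. By (R2) with $l_i=e^{-\theta X_i(t)}$, its conditional variance is at most $C_0Q_t$.

Apply (1) to the negative of the martingale part of $Y$, with $x=2\gamma m$ and $z=\theta$. Outside an event of probability at most $C/(\theta m)$,
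$$N_t/\theta\ge Y_t\ge2\gamma m+\sum_{s<t}(b_s-K\theta)Q_s\qquad\text{for all }t .$$
Suppose that $N_s\ge\gamma\theta m$ for all $s<t$. Under (i) and (ii), together with (iii) if $t>T$, the last sum is at least $-K\theta R_T\ge-\gamma m$. Hence $N_t\ge\gamma\theta m$, and both assertions follow by induction. ∎

## 5. CASE OF NEUTRAL ENVIRONMENT

Put
$$h=\min\bigl(g^{3/2}n^{-1/2},\,g^{2/3}\bigr).$$

**Theorem 1.** *Let $\mu=0$ and let the group follow principle A or B. There are positive constants $c,C,\varepsilon,\Lambda$, depending only on $a/\sigma$, such that the following holds w.h.p. as $n\to\infty$ with $g=g(n)$.*

*(a) If $g/n^{1/3}\to0$, then $G_\infty=0$.*

*(b) If $g/n^{1/3}\to\infty$, then $ch\le G_\infty\le Ch$.*

*(c) If $g\le\varepsilon n^{5/9}$, then $cn^{2/3}\le E_\infty\le Cn^{2/3}$.*

*(d) If $g\ge\Lambda n^{5/9}$, then $E_\infty=0$.*

Below, the superscripts $E$ and $G$ indicate the category to which $b$, $R$, and $D$ refer.

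### 5.1. One Step of Voting

The drifts are obtained from the known relation between expected gain and the probability of being pivotal; compare [4, 5].

**Lemma 3.** *For $\mu=0$ both categories are regular. If $G\ge1$, then*
$$b^G\asymp\min\bigl(G^{-1/2},\sqrt{G/E}\,\bigr), \tag{5}$$
*where $G/0=\infty$. If $E\ge1$, then*
$$0\le b^E\le CE^{-1/2}\min(1,E^2/G^4),\qquad\text{and}\qquad b^E\ge cE^{-1/2}\ \text{ when }G^2\le E. \tag{6}$$

**Proof.** Under both principles $P\{V=1\}\ge1/4$. If $G\ge1$, then $\mathcal A\supset\{V=1,\,S_E\ge0\}$. If $G=0$ and $E\ge1$, then $P(\mathcal A)\ge1/4$. Thus $P(\mathcal A)\ge1/8$ in all cases.

So conditioning on $\mathcal A$ multiplies the density of the proposal by at most 8. This gives (R1). It also gives (R2), since the unconditioned increments are independent:
$$\operatorname{Var}_{\mathcal A}\sum_i\psi_i(d_i)\le8\sum_i\operatorname{Var}\psi_i(d_i)\le8\sum_il_i^2\,Me^{2|d_i|}.$$

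Let $S_k$ denote a sum of $k$ independent symmetric signs. We use the standard binomial estimate
$$P\{S_k=j\}\le C(k+1)^{-1/2}e^{-cj^2/(k+1)},$$
and the lower estimate $P\{S_k=j\}\ge c(k+1)^{-1/2}$ for attainable $j$ with $|j|\le\sqrt{k+1}$.

The group decides the outcome exactly when $-G<S_E\le G$. Therefore, for a group member,
$$M(d_i\mathbf 1_{\mathcal A})=P\{-G<S_E\le G\}\;M(d_i\mathbf 1_{\{V=1\}}).$$
The first factor is $\asymp\min(1,G/\sqrt E)$. The second equals $(2\pi G)^{-1/2}$ under principle B and $(2\pi)^{-1/2}P\{S_{G-1}\in\{0,1\}\}$ under principle A. In both cases it is $\asymp G^{-1/2}$, which proves (5).

For an egoist, similarly,
$$M(d_i\mathbf 1_{\mathcal A})=(2\pi)^{-1/2}P\{S_{E-1}+GV\in\{0,1\}\}.$$
This is at most $CE^{-1/2}e^{-cG^2/E}$, which gives the upper bound in (6). If $G^2\le E$, one of the values $-G$, $1-G$ is attainable by $S_{E-1}$, and the term with $V=1$ gives the lower bound. ∎

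### 5.2. The Initial Stage

Put $T_m=\lceil m^{2/3}\rceil$.

**Lemma 4.** *Let $\mu=0$ and let a category have initial size $m\to\infty$. Whatever the size of the other category, w.h.p.*
$$R_t\le Cm\sqrt t,\qquad N_t\asymp m/\sqrt{t+1}\qquad\text{for all }t\le T_m .$$

**Proof.** By Lemma 3, $0\le b_sN_s\le C\sqrt{N_s}$, so $D_t\le C\sqrt{tR_t}$. By Lemma 1(a), w.h.p. $R_t\le Cm\sqrt t+Ct\sqrt{R_t}$ for all $t\le T_m$. Hence
$$R_t\le C(m\sqrt t+t^2)\le Cm\sqrt t .$$
Since $tN_t\le R_t$, this proves the upper bounds.

Now let $T$ be $T_m$ or a smaller power of two. Apply Lemma 2 with $\theta=\eta/\sqrt T$, where the constant $\eta$ is small enough for (i) to hold. Condition (ii) holds by Lemma 3. The exceptional probabilities sum to at most $C\sqrt{T_m}/m\to0$. Thus w.h.p. $N_T\ge\gamma\eta m/\sqrt T$ for all these $T$, and monotonicity covers the remaining times. ∎

Let $\Omega_n$ be the event on which Lemma 4 holds for the egoists. On this event, (5) gives
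$$b^G_sG_s\le Cn^{-1/2}(s+1)^{1/4}G_s^{3/2},\qquad s\le T_n. \tag{7}$$

**Lemma 5.** *Let $\mu=0$. There are constants $\delta,C>0$ with the following property. If $g\le m\le n^{3/5}$ and $m/n^{1/3}\to\infty$, then for $T=\lceil\delta n/m\rceil$ w.h.p.*
$$R_T^G\le Cm\sqrt T,\qquad G_T\le Cm/\sqrt T.$$

**Proof.** For large $n$ we have $T\le T_n$ and $T\le2\delta n/m$; also $\sqrt T/m\to0$. We may therefore assume $\Omega_n$ and the event of Lemma 1(a) for the group.

Suppose that $t<T$ and $D^G_t\le m$. Then $G_s\le Cm/\sqrt{s+1}$ for all $s\le t$. By (7),
$$D^G_{t+1}\le Cn^{-1/2}m^{3/2}\sum_{s\le t}(s+1)^{-1/2}\le Cm\sqrt{mT/n}\le C\sqrt\delta\,m ,$$
with $C$ independent of $\delta$. Choose $\delta$ so that $C\sqrt\delta\le1$. By induction $D_T^G\le m$, and Lemma 1(a) gives the result. ∎

### 5.3. The Fate of the Group

**Proof of Theorem 1(a).** We may assume $g\ge1$. Apply Lemma 1(b) to the group with $m=g$. It gives
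$$P\{G_{T_n}\ge1,\ \tau\ge T_n\}\le Cgn^{-1/3}\to0 .$$
It remains to show that $P(\Omega_n\cap\{\tau<T_n\})\to0$. Put $t_j=2^j-1$ and
$$H=\sum_{j\ge0:\ 2^j\le T_n}2^{5j/6}\,G_{t_j}\mathbf 1_{\{\tau\ge t_j\}} .$$
By Lemma 1(b), $MH\le Cg\sum_j2^{j/3}\le Cgn^{2/9}$.

On $\Omega_n\cap\{\tau<T_n\}$, sum (7) over $s\le\tau$ in the blocks $t_j\le s<t_{j+1}$. This yields
$$g<D^G_{\tau+1}\le Cn^{-1/2}\sum_j2^{5j/4}G_{t_j}^{3/2}\mathbf 1_{\{\tau\ge t_j\}}\le Cn^{-1/2}H^{3/2}.$$
Thus $H\ge cg^{2/3}n^{1/3}$ on this event. By Markov's inequality, its probability is at most $C(gn^{-1/3})^{1/3}\to0$. ∎

**Proof of Theorem 1(b).** Put $T=\lceil\delta n/g\rceil$ if $g\le n^{3/5}$, and $T=T_g$ otherwise. In both cases
$$T\asymp\max(n/g,\ g^{2/3}),\qquad g/\sqrt T\asymp h\to\infty .$$
Use Lemma 5 with $m=g$ in the first case and Lemma 4 in the second. Then w.h.p.
$$R^G_T\le Cg\sqrt T,\qquad G_T\le Cg/\sqrt T\le CT. \tag{8}$$
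In particular, $G_\infty\le Ch$.

On $\Omega_n$ we also have $E_T\le Cg\sqrt T$. Indeed, if $T\le T_n$, then $E_T\le Cn/\sqrt T$ and $n\le CgT$. If $T>T_n$, then $E_T\le Cn^{2/3}\le CT$, and $\sqrt T\le g$ for large $n$.

Apply Lemma 2 to the group with $\theta=\eta/\sqrt T$, where $0<\eta\le1$. Condition (ii) always holds, and (i) follows from (8) if $\eta$ is small. If $s\ge T$ and $G_s\ge\gamma\theta g$, then
$$\frac1{G_s}\ge\frac cT,\qquad\frac{G_s}{E_s}\ge\frac{c\eta}T .$$
By (5), $b_s^G\ge c\sqrt{\eta/T}$, with $c$ independent of $\eta$. So (iii) also holds once $\eta$ is small enough that $c\sqrt\eta\ge K\eta$. Since $\theta g\asymp h\to\infty$, w.h.p. $G_\infty\ge\gamma\theta g\ge ch$. ∎

### 5.4. The Fate of the Egoists

**Proof of Theorem 1(c).** On $\Omega_n$,
$$R^E_{T_n}\le Cn^{4/3},\qquad E_\infty\le E_{T_n}\le Cn^{2/3}.$$
By (6), it follows that $b_s^E\ge c_1n^{-1/3}$ whenever $s\ge T_n$ and $E_s\ge\max(1,G_s^2)$. Here $c_1>0$ does not depend on $g$.

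Put $\theta=\eta n^{-1/3}$. Fix $\eta$ so small that $K\eta\le c_1$ and, on $\Omega_n$, $K\theta R^E_{T_n}\le\gamma n$.

Lemma 5 with $m=\varepsilon n^{5/9}$ shows that w.h.p.
$$G_{T_n}\le C_1m^{3/2}n^{-1/2}=C_1\varepsilon^{3/2}n^{1/3},$$
with $C_1$ independent of $\varepsilon$. Choose $\varepsilon$ so that $C_1^2\varepsilon^3\le\gamma\eta$.

For $s\ge T_n$, the inequality $E_s\ge\gamma\theta n=\gamma\eta n^{2/3}$ now implies $E_s\ge G_s^2$, and hence $b^E_s\ge K\theta$. All three conditions of Lemma 2 hold with $T=T_n$. Therefore w.h.p. $E_\infty\ge\gamma\eta n^{2/3}$. ∎

**Proof of Theorem 1(d).** For large $n$ we have $h\ge\Lambda^{3/2}n^{1/3}$. By part (b), w.h.p. $G_\infty\ge\lambda n^{1/3}$, where $\lambda=c\Lambda^{3/2}$ can be made as large as we please.

Assume this, and assume the event of Lemma 1(a) for the egoists with $m=n$ and $T=\lceil n^{3/2}\rceil$. The latter fails with probability at most $Cn^{-1/4}$.

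Suppose that $t<T$ and $D^E_t\le n$. Then $E_s\le Cn/\sqrt{s+1}$ for all $s\le t$. Put $s_*=\lambda^{-4}n^{2/3}$. By (6),
$$b_s^EE_s\le C\sqrt n\,(s+1)^{-1/4}\min\Bigl(1,\frac{s_*}{s+1}\Bigr),\qquad s\le t.$$
Consequently,
$$D^E_{t+1}\le C\sqrt n\int_0^\infty x^{-1/4}\min(1,s_*/x)\,dx\le C\sqrt n\,s_*^{3/4}=C\lambda^{-3}n ,$$
with $C$ independent of $\lambda$. Choose $\Lambda$ so that $C\lambda^{-3}\le1$. By induction $D_T^E\le n$, and so, for large $n$,
$$E_T\le Cn^{1/4}<G_\infty .$$

Thus w.h.p. $G_s>E_s$ for all $s\ge T$. While this inequality holds, $\mathcal A=\{V=1\}$, and each egoist's increments are standard normal given the past.

Follow an egoist's capital from step $T$ until he is ruined or the inequality first fails, and continue it afterwards with independent standard normal increments. The result is a centered random walk, which almost surely becomes negative. So on the event that the inequality never fails, every egoist is almost surely ruined. ∎

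**Note.** Normality was used in this section only through symmetry, continuity, a finite exponential moment, and the relation $M(d_1+\dots+d_G)^+\asymp\sqrt G$. The last follows from the other three by the central limit theorem. Hence Theorem 1 holds for every continuous distribution of increments that is symmetric about zero and has a finite exponential moment. One rescales so that $Me^{2|d_i|}<\infty$, and the constants then depend on the distribution.

### 5.5. Zones of the Group Size

Theorem 1 divides the initial sizes of the group into four zones.

**Zone 1.** $g\ll n^{1/3}$. The group disappears, and order $n^{2/3}$ egoists survive.

**Zone 2.** $n^{1/3}\ll g\le\varepsilon n^{5/9}$. The categories coexist forever, with order $n^{2/3}$ egoists and order $g^{3/2}n^{-1/2}$ group members.

**Zone 3.** $\Lambda n^{5/9}\le g\le n^{3/5}$. All egoists are ruined, and order $g^{3/2}n^{-1/2}$ group members survive.

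**Zone 4.** $g>n^{3/5}$. All egoists are ruined, and order $g^{2/3}$ group members survive.

In zone 3 the group's power can be lost and then regained. Its probability of deciding a vote is initially close to one, because $g\gg\sqrt n$. At the step $T$ of Lemma 5 this probability is, w.h.p., at most
$$CG_T/\sqrt{E_T}\le Cg^{5/4}n^{-3/4},$$
which tends to zero if $g\ll n^{3/5}$. Yet in the end the group is the whole society.

## 6. CASES OF UNFAVORABLE AND FAVORABLE ENVIRONMENT

**Theorem 2.** *Fix $\mu\ne0$. The constants below depend only on $a/\sigma$ and $\mu/\sigma$.*

*(a) Let $\mu<0$, and let the group follow principle A or be absent. Then $E_\infty+G_\infty\le C$ almost surely, for all $n$ and $g$.*

*(b) Let $\mu<0$ and let the group follow principle B. If $g\to\infty$ and $n=n(g)$ is arbitrary, then w.h.p. $E_\infty=0$ and $c\sqrt g\le G_\infty\le C\sqrt g$.*

*(c) Let $\mu>0$. Under either principle, each participant survives with probability at least $1-e^{-2\mu a/\sigma^2}$.*

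Part (a) rests on the "pit of losses" effect analyzed in [10]: a narrow majority gains less than the minority loses. Part (c) is the classical Lundberg argument and is included for comparison.

**Proof.** Let first $\mu<0$. Put $p=\Phi(\mu)<1/2$ and $q=1-p$, where $\Phi$ is the standard normal distribution function. Now $S_k$ is a sum of $k$ independent signs, each positive with probability $p$. Binomial coefficients decrease away from the center, so for integers $r\ge0$,
$$P\{S_k=j+2r\}\le(p/q)^r\,P\{S_k=j\}\qquad\text{if }|j+2r|\ge|j| . \tag{9}$$
It follows that, whenever the conditioning event is possible,
$$M(S_k\mid S_k>j)\le j^++C . \tag{10}$$
For $j\ge0$, apply (9) starting from the least attainable value above $j$. For $j<0$, discard the nonpositive values and use the case $j=0$.

Put $w=P\{V=-1\mid\mathcal A\}$. Conditionally on $\mathcal A$ and $V=v$, the two categories are independent. The egoists' increments are conditioned on $S_E>-vG$, and the group's increments on $V=v$. By (10),
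$$M_{\mathcal A}S_E\le C+wG . \tag{11}$$

Consider a category of size $N$ whose increments affect the vote only through their signs, and let $S$ be the sum of these signs. Put $\nu_\pm=M(|d_i|\mid\pm d_i>0)$. The ratio of the two conditional densities of $|d_i|$ is proportional to the decreasing function $e^{2\mu u}$, so $\nu_+<\nu_-$. The drift of the category is
$$b=\frac{\nu_+-\nu_-}2+\frac{\nu_++\nu_-}2\cdot\frac{M_{\mathcal A}S}{N}.$$
Hence there is a constant $\rho>0$ such that
$$M_{\mathcal A}S\le\rho N\quad\text{implies}\quad b\le-c . \tag{12}$$
The increments in such a category have bounded conditional second moments. By the strong law for martingales, it almost surely has no survivors on the event that its drift is eventually at most $-c$.

(a) The pair $(E_t,G_t)$ is eventually constant. Under principle A, the sum of the group's signs has conditional mean at most $C$, by (10). So (12) forces $G_\infty\le C/\rho$ almost surely. Then (11) and (12) force $E_\infty\le(C+G_\infty)/\rho$.

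(b) We first show that an accepted proposal almost always has the group's support, however many egoists there are. Summing (9) with $r=G$ over $j>-G$ gives
$$P\{S_E>G\}\le(p/q)^G\,P\{S_E>-G\}.$$
For $G\ge1$, the normal tail estimates give $p\le\frac12e^{-\mu^2/2}$ and $P\{V=1\}=\Phi(\mu\sqrt G)\ge cG^{-1/2}e^{-\mu^2G/2}$. Therefore, uniformly in $E$,
$$w\le\frac{(p/q)^G}{P\{V=1\}}\le C\sqrt G\,(2q)^{-G}. \tag{13}$$
Since $2q>1$, we have in particular $wG\le C$.

Next we check that the group is regular. Write $d_i=\bar d+\xi_i$, where $\bar d$ is the group average and $\xi_i\sim N(0,1-1/G)$ is independent of $\bar d$. Given $V=1$, the variable $G\bar d$ has density proportional to
$$\exp\bigl(\mu u-u^2/(2G)\bigr),\qquad u>0.$$
This function lies between $e^{\mu u-u^2/2}$ and $e^{\mu u}$, so $M(\bar d\mid V=1)\asymp1/G$. Since $(2u-u^2/2)/G\le2$, also $M(e^{2|\bar d|}\mid V=1)\le C$. The same exponential bound holds given $V=-1$, because $P\{V=-1\}\ge1/2$.

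This proves the first part of (R1). For the second part, use $M\xi_i^2\ge1/2$ if $G\ge2$. If $G=1$, the law of $d_i$ is a mixture of two fixed continuous laws.

For (R2) we use the Brascamp–Lieb variance inequality [11]. If a normal vector with unit covariance matrix is conditioned to lie in a convex set of positive measure, then $\operatorname{Var}\Psi\le M|\nabla\Psi|^2$ for every Lipschitz function $\Psi$.

The events $\{V=\pm1\}$ are half-spaces. So, given either of them, $\Psi=\sum_i\psi_i(d_i)$ has variance at most $C\sum l_i^2$. Its two conditional means differ by at most $C\sum l_i$. Hence
$$\operatorname{Var}_{\mathcal A}\Psi\le C\sum l_i^2+Cw\Bigl(\sum l_i\Bigr)^2\le C(1+wG)\sum l_i^2\le C\sum l_i^2 ,$$
and the group is regular.

Its drift is $b^G=(1-w)M(\bar d\mid V=1)+wM(\bar d\mid V=-1)$. By (13) and the estimates above, $b^G\le C/G$ always, and $b^G\ge c/G$ once $G$ exceeds a constant. In particular, $D_t^G\le Ct$. Lemma 1(a) with $m=T=g$ gives, w.h.p.,
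$$R^G_T\le Cg^{3/2},\qquad G_\infty\le G_T\le C\sqrt g .$$

Apply Lemma 2 with $T=g$ and $\theta=\eta/\sqrt g$. Condition (i) holds for small $\eta$. For large $g$, the inequality $G_s\ge\gamma\theta g$ implies $b^G_s\ge c/G_s>0$, which is (ii). If moreover $s\ge T$, then $b^G_s\ge c/\sqrt g$, which gives (iii) for small $\eta$. Thus w.h.p. $G_\infty\ge c\sqrt g$.

On this event, for large $g$, the egoists have drift at most $-c$ at every step at which any of them is solvent. Indeed, if $E_s<G_s$, they do not affect the decision and their drift is $\mu$. If $E_s\ge G_s$, then (11) and (13) give $M_{\mathcal A}S_E\le C\le\rho E_s$, and (12) applies. Hence w.h.p. $E_\infty=0$.

(c) Increasing $d_i$ never turns an accepted proposal into a rejected one. So conditioning on $\mathcal A$ multiplies the density of $d_i$ by a nondecreasing function, and
$$M_{\mathcal A}e^{-2\mu d_i}\le Me^{-2\mu d_i}=1 .$$
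Thus $e^{-2\mu X_i(t)}$, stopped at ruin, is a nonnegative supermartingale. It exceeds 1 with probability at most $e^{-2\mu a}$. ∎

## 7. SUMMARY

All items refer to simple majority, a fixed common initial capital, and no passages between the categories.

1. In a neutral environment, income and survival have different critical sizes. A group of order $\sqrt n$ maximizes its members' one-step gain [5], but only order $n^{1/4}$ of them survive, beside order $n^{2/3}$ egoists. The group needs a size beyond $n^{1/3}$ to survive and a size of order $n^{5/9}$ to remain alone.

2. In [2] the society turns into a single group because the egoists choose to join it. In zones 3 and 4 it does so through ruin alone, and a vanishing fraction of the initial population suffices.

3. In a neutral environment, the most destructive groups, up to constant factors, are those just large enough to ruin the egoists. By Theorem 1(b) and (c), for every sequence $g(n)$, w.h.p. at least $cn^{1/3}$ participants survive. This order is attained at $g=\lceil\Lambda n^{5/9}\rceil$. It is the square root of the order obtained without a group.

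4. In a neutral environment, principles A and B give the same orders of magnitude. In an unfavorable one, principle A leaves a bounded number of survivors and principle B leaves order $\sqrt g$. Accepted proposals are then exponentially rare in a large society, so these limits need not be visible over the short horizons simulated in [6].

## 8. CONCLUSIONS

For the model of [2] with ruin and simple majority, we found the orders of the numbers of survivors and the group sizes at which one category disappears. The fate of the group for $g$ of order $n^{1/3}$, and that of the egoists for $g$ between $\varepsilon n^{5/9}$ and $\Lambda n^{5/9}$, remain undetermined in the neutral case. In particular, we do not know whether the second transition occurs at a single constant. Exact constants, other decision thresholds, and the combination of ruin with passages between the categories are also left open.

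## REFERENCES

1. Mirkin, B.G., *Problema gruppovogo vybora* (Problem of Group Choice), Moscow: Nauka, 1974.
2. Borzenko, V.I., Lezina, Z.M., Loginov, A.K., Tsodikova, Ya.Yu., and Chebotarev, P.Yu., Strategies of Voting in Stochastic Environment: Egoism and Collectivism, *Autom. Remote Control*, 2006, vol. 67, no. 2; arXiv:0902.4460.
3. Gelman, A., Forming Voting Blocs and Coalitions as a Prisoner's Dilemma: A Possible Theoretical Explanation for Political Instability, *Contrib. Econ. Anal. Policy*, 2003, vol. 2, no. 1.
4. Chebotarev, P., Analytical Expression of the Expected Values of Capital at Voting in the Stochastic Environment, arXiv:0902.4514.
5. Chebotarev, P. and Ivanova, A., Cooperation, Competition, and Social Dynamics in Voting on Stochastic Reforms, 2026, arXiv:2612.00058.
6. Chebotarev, P.Yu., Tsodikova, Ya.Yu., Loginov, A.K., Lezina, Z.M., Afonkin, V.A., and Malyshev, V.A., Comparative Efficiency of Altruism and Egoism as Voting Strategies in Stochastic Environment, 2018, arXiv:1809.10766.
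7. Maksimov, V.M. and Chebotarev, P.Yu., Voting Originated Social Dynamics: Quartile Analysis of Stochastic Environment Peculiarities, *Avtom. Telemekh.*, 2020, no. 10.
8. Tang, W. and Tsai, L.-C., Optimal Surviving Strategy for Drifted Brownian Motions with Absorption, *Ann. Probab.*, 2018, vol. 46, no. 3; arXiv:1512.04493.
9. Dubins, L.E. and Savage, L.J., A Tchebycheff-like Inequality for Stochastic Processes, *Proc. Natl. Acad. Sci. USA*, 1965, vol. 53, pp. 274–275.
10. Chebotarev, P.Yu., Malyshev, V.A., Tsodikova, Ya.Yu., Loginov, A.K., Lezina, Z.M., and Afonkin, V.A., The Optimal Majority Threshold as a Function of the Variation Coefficient of the Environment, 2018, arXiv:1801.06897.
11. Brascamp, H.J. and Lieb, E.H., On Extensions of the Brunn–Minkowski and Prékopa–Leindler Theorems, Including Inequalities for Log Concave Functions, and with an Application to the Diffusion Equation, *J. Funct. Anal.*, 1976, vol. 22, pp. 366–389.
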